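# On the Cost of an Unknown Wiretap Set in Secure Network Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider secure communication from one source to one sink over an acyclic network with arbitrary link capacities. Every node has private randomness, and a wiretapper observes any $k$ links from a given vulnerable set. Finding the secrecy capacity exactly is known to be as hard as the multiple-unicast problem, even for $k=1$. We determine it in polynomial time to within a factor $4(k+1)$, for every such network. The upper bound holds for nonlinear codes that are told the wiretap set, and the lower bound is achieved by a linear code that is not. Hence ignorance of the wiretap set costs at most a factor $4(k+1)$. This is tight up to a logarithmic factor: for every $k\ge40$ we give a network whose secrecy capacity is at least $k/(10\log_2k)$ when the wiretap set is known, and at most $6$ when it is unknown. Finally, when $k$ is part of the input, approximating the secrecy capacity within $k^{1/2-\epsilon}$ is NP-hard. Both negative results allow arbitrary codes, and hold even when all links have unit capacity and all are vulnerable.

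**Index Terms.** Secrecy capacity, network coding, local random keys, approximate max-flow min-cut theorem, hardness of approximation.

## I. Introduction

A secure network code delivers a message to a sink while hiding it from a wiretapper who observes some of the links. Usually the code must work without knowing which links these are. Two basic questions are what rate can be achieved, and how much is lost compared with a code designed for the links that are actually wiretapped.

Cai and Yeung [1] answered both questions for networks with equal link capacities in which any $k$ links can be wiretapped and only the source generates keys. There the capacity is given by a cut-set bound, and knowledge of the wiretap set does not help. Cui, Ho and Kliewer [2] showed that the picture changes when capacities are unequal or only some links are vulnerable. They gave strategies that inject or cancel keys inside the network, and a network in which rate $2$ is achievable with a known wiretap set but at most $5/3$ with an unknown one. They also proved that computing the capacity exactly is NP-hard.

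Building on [3], Huang, Ho, Langberg and Kliewer [4] showed that with keys at all nodes, the exact problem is as hard as multiple-unicast network coding, already for $k=1$. In [5] they gave an upper bound that accounts for links crossing a cut backwards, and asked for bounds that also capture bottlenecks in the use of such links. The case of unit capacities and a single key-generating node is solved in [6], and conditions for secret transmission to be possible at all appear in [7], [8]. For keys at all nodes, we know of no earlier upper and lower bounds whose ratio is bounded in terms of $k$ alone.

In this paper we give such bounds for single-source single-sink acyclic networks in which any $k$ vulnerable links can be wiretapped. Write $C$ for the secrecy capacity, and $C_{\rm kn}$ for the capacity when the wiretap set is revealed to the nodes. We define a cut quantity $B$ and prove
$$\frac{B}{4(k+1)}\le C\le C_{\rm kn}\le B .$$
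The achievable rate is computed by linear programming. For each fixed $k$, this is a constant-factor characterization of the capacity, whatever the size of the network.

We then show that the largest possible value of $C_{\rm kn}/C$ lies between $k/(60\log_2k)$ and $4(k+1)$, for all $k\ge40$. The main tool is a converse for nonlinear codes which extracts a submodular function from a long periodic network. The same converse shows that approximating $C$ within $k^{1/2-\epsilon}$ is NP-hard.

## II. Network Model and Problem Formulation

A network is a directed acyclic graph $\mathcal G=(\mathcal V,\mathcal E)$, with parallel links allowed, a source $s$ and a sink $d\ne s$. Link $e$ has rational capacity $c_e>0$, and $c(\cdot)$ denotes the total capacity of a set of links. For $P\subseteq\mathcal V$, let $\mathcal I(P)$ be the set of links with head in $P$ and tail outside $P$. Let $f(v)$ be the max flow from $v$ to $d$, with $f(d)=\infty$.

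Some links are *vulnerable*, and $\mathcal W$ consists of all sets of at most $k$ vulnerable links. This covers both scenarios of [2]: equal capacities with restricted wiretapping, and unequal capacities with unrestricted wiretapping.

In a code of blocklength $n$ and rate $R$, the source holds a uniform message $M$ of $nR$ bits. Every node has private randomness, independent of $M$ and of that of the other nodes. We may take it to be finite-valued. Nodes act in topological order. The signal $X_e$ on link $e$ takes at most $2^{nc_e}$ values and is an arbitrary function of what its tail holds and receives.

The *secrecy capacity* $C$ is the supremum of rates for which the error probability at the sink and $\max_{\mathcal A\in\mathcal W}I(M;X_{\mathcal A})/n$ can both be made to vanish. Define $C_{\mathcal A}$ in the same way for the single wiretap set $\mathcal A$, and put
$$C_{\rm kn}=\min_{\mathcal A\in\mathcal W}C_{\mathcal A}.$$
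Clearly $C\le C_{\rm kn}$. All codes we construct have zero error and satisfy $I(M;X_{\mathcal A})=0$. The results therefore also hold under strong or perfect secrecy. Logarithms are to base $2$, and $\mathbb F$ is a sufficiently large finite field whose order is a power of $2$.

## III. Double Cut Bound and Achievable Strategy

### A. Double Cut Bound

When nodes other than the source generate keys, the forward links of a cut do not bound the secrecy capacity, since a key can cross the cut backwards [5]. We instead count the links entering two disjoint sets of nodes, which need not cover the network. Such a pair is called a double cut in combinatorial optimization [9].

Let $B$ be the minimum of $f(s)$ and all the quantities
$$c\big((\mathcal I(P)\cup\mathcal I(Q))\setminus\mathcal A\big),\tag{1}$$
where $P\ni s$ and $Q\ni d$ are disjoint, $\mathcal A\in\mathcal W$, and every link of $\mathcal A$ has one end in $P$ and the other in $Q$. For a cut with no backward links, taking $Q=P^c$ gives the cut-set expression of [2].

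**Theorem 1.** $C_{\rm kn}\le B$.

*Proof.* The bound $f(s)$ holds even without secrecy. For (1), we use the argument from secret key agreement that public discussion creates no correlation [10], [11].

Let $U$ initially consist of $M$ and the randomness of the nodes in $P$. Let $V$ be the randomness of the nodes in $Q$, and let $F$ be empty. Then $I(U;V|F)=0$. Go through the links of $\mathcal I(P)\cup\mathcal I(Q)$ in topological order of their tails. Append $X_e$ to $U$ if $e\in\mathcal I(P)\setminus\mathcal A$, to $V$ if $e\in\mathcal I(Q)\setminus\mathcal A$, and to $F$ if $e\in\mathcal A$.

In the first two cases $I(U;V|F)$ grows by at most $nc_e$. In the third, suppose that the tail of $e$ is in $P$. Then $X_e$ is a function of the current $(U,F)$, so
$$I(U;V|F,X_e)\le I(U,X_e;V|F)=I(U;V|F).$$
The case of a tail in $Q$ is symmetric.

At the end, $F=X_{\mathcal A}$ and the sink's output is a function of $(V,F)$. Fano's inequality gives $nR\le I(M;F)+I(U;V|F)+o(n)$. Hence $C_{\mathcal A}$ is at most (1). ∎

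### B. Achievable Strategy for Unknown Wiretap Set

We begin with an example. Suppose one node sends a key $K_1$ secretly to $s$ and to a node $z$, and another sends $K_2$ secretly to $z$ and to $d$. The values $M+K_1$ and $K_2-K_1$ reveal nothing about $M$, and the sink needs only their sum. They can therefore be added on the way, and share a single wiretapped link.

Relaying a secret along an undirected path is familiar from [7], [8] and from key relay protocols [12]. We relay many symbols along many such paths, and deliver all the corrections in one sum whose size is that of the message. The key choice is which nodes may contribute to the sum.

Fix $r>0$, and call $z$ a *collector* if $f(z)\ge r$. Following [13], a *trek* between two nodes is a pair of directed paths leading to them from a common node. Either path may have length zero. A *chain* $\pi$ is a sequence of distinct collectors $s=z_0,\dots,z_\ell=d$, with a trek between each consecutive pair. Let $m_e(\pi)$ be the number of its paths that use $e$. Consider the linear program (LP)
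$$\begin{aligned}\max\ &\textstyle\sum_\pi x_\pi\\ \text{subject to }&\textstyle\sum_\pi m_e(\pi)x_\pi\le c_e&&\text{for every link }e,\\ &\textstyle\sum_\pi m_e(\pi)x_\pi\le r&&\text{for every vulnerable link }e,\\ &x_\pi\ge0 .\end{aligned}\tag{2}$$
We call $r$ *feasible* if $s$ is a collector and the value of (2) is at least $(k+1)r$.

We need two standard facts. The first is coset coding [14].

**Claim 1.** Let $\mathbf G$ be a $g\times m$ matrix over $\mathbb F$ in which every $g$ columns are independent. Let $u$ be a uniformly random solution of $\mathbf Gu=v$. For every $v$, any $m-g$ coordinates of $u$ are uniformly distributed.

Indeed, each assignment to these coordinates extends to exactly one solution. Thus an observation is independent of $v$ if its conditional law given $u$ depends on only $m-g$ fixed coordinates.

The second fact concerns computing a sum at one sink; see [15].

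**Claim 2.** Suppose each link carries an integer number of symbols. Suppose each node $z$ of some set holds $v_z\in\mathbb F^g$ and has max flow at least $g$ symbols to $d$. Then a linear code delivers $\sum_zv_z$ to $d$.

*Proof.* Use a linear code with indeterminate coefficients and $g$ outputs at $d$, as in [16]. By the flow condition, the transfer matrix $\mathbf T_z$ from each $z$ has a determinant that is a nonzero polynomial. Over a large field, choose coefficients that make all $\mathbf T_z$ invertible. Node $z$ then inputs $\mathbf T_z^{-1}v_z$. ∎

**Lemma 1.** If $r$ is rational and feasible, a linear code achieves rate $r/2$ with zero error and with perfect secrecy against every $\mathcal A\in\mathcal W$.

*Proof.* Take a rational solution of (2) of value $(k+1)r$. Choose an integer $\Delta$ that clears all denominators, including those of $r$ and the capacities, and put $g=\Delta r$. We obtain $m=(k+1)g$ chains, counted with multiplicity. They use each link $e$ at most $\Delta c_e$ times, and each vulnerable link at most $g$ times.

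The source encodes $M\in\mathbb F^g$ as $u\in\mathbb F^m$ by Claim 1. Let the $j$th chain have collectors $z_0,\dots,z_\ell$. The common node of its $t$th trek draws a fresh uniform key $K_t$ and sends it along both paths. The collectors of the chain form the *shares*
$$u_j+K_1,\quad K_2-K_1,\quad\dots,\quad K_\ell-K_{\ell-1},\quad-K_\ell ,$$
which sum to $u_j$. Each collector $z$ arranges its shares in a vector $v_z\in\mathbb F^m$, with zeros for chains in which it holds no share. Then $\sum_z\mathbf Gv_z=M$.

By Claim 2, a further $\Delta c_e$ symbols on each link deliver $\sum_{z\ne d}\mathbf Gv_z$ to the sink, which adds its own term. The keys depend on no other signals, so the whole code runs in one pass in topological order. Link $e$ carries at most $2\Delta c_e$ symbols, and the rate is $r/2$.

A set $\mathcal A\in\mathcal W$ meets at most $kg=m-g$ chains. Give the wiretapper all keys of these chains, and all shares held by nodes other than $d$. This determines $X_{\mathcal A}$. On any other chain, the first $\ell$ shares are uniform whatever the value of $u_j$, and different chains use independent keys. Secrecy follows from Claim 1. ∎

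### C. Approximation of the Secrecy Capacity

We now show that if (2) has small value, there is a small double cut. The argument rounds a dual solution at a random threshold, as is done for network interdiction, where a factor $k+1$ also arises [17]. Here a link may be charged twice, once for $P$ and once for $Q$. The definition of a collector ensures that this never happens to the links that the wiretapper must pay for.

**Lemma 2.** Every $r$ with $0<r\le B/(2k+2)$ is feasible.

*Proof.* Since $f(s)\ge B\ge r$, the source is a collector. Call a link *heavy* if it is vulnerable, has capacity at least $r$, and its head is a collector. Its tail is then a collector too. Call all other links *light*.

We may drop from (2) the constraint of $r$ on light links. This is clear if $c_e<r$. Otherwise the head of a light vulnerable link $e$ is not a collector, so it lies in a set $S\not\ni d$ whose outgoing links have total capacity less than $r$. No collector lies in $S$. Each path of a trek that uses $e$ ends at a collector, so it must later leave $S$. The capacity constraints therefore already keep the load on $e$ below $r$.

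Suppose that $r$ is not feasible. By LP duality, there are lengths $y_e\ge0$ under which every chain has total length at least $1$, and
$$r\sum_{e\text{ heavy}}y_e+\sum_{e\text{ light}}c_ey_e<(k+1)r.\tag{3}$$
Write $\operatorname{dist}$ for directed distance under $y$. For a collector $z$, let $\phi(z)$ be the least total length of a sequence of treks between collectors that leads from $s$ to $z$. It is finite because every collector has a path to $d$. We have $\phi(s)=0$ and $\phi(d)\ge1$. For all collectors $z,z'$ and all nodes $v$,
$$\phi(z')-\phi(z)\le\operatorname{dist}(v,z)+\operatorname{dist}(v,z').\tag{4}$$

Extend $\phi$ to all nodes in two ways, with $z$ ranging over collectors:
$$a(v)=\min_z\{\phi(z)+\operatorname{dist}(v,z)\},\qquad b(v)=\max_z\{\phi(z)-\operatorname{dist}(v,z)\}.$$
By (4), $b\le a$ everywhere. At a collector we also have $a\le\phi\le b$, so all three agree there.

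Choose $\theta$ uniformly in $[0,1)$ and set
$$P=\{v:a(v)\le\theta\},\qquad Q=\{v:b(v)>\theta\}.$$
These sets are disjoint, $s\in P$, $d\in Q$, and every collector lies in one of them. A node that reaches no collector lies in neither.

For a link $e=(u,v)$ we have $a(u)\le a(v)+y_e$ and $b(u)\ge b(v)-y_e$. So $e$ enters $P$ with probability at most $y_e$, and the same holds for $Q$. If $e$ is heavy, it enters $P$ or $Q$ only if it has one end in each. This has probability at most $|\phi(u)-\phi(v)|\le y_e$.

Let $\mathcal A$ be the set of heavy links in $\mathcal I(P)\cup\mathcal I(Q)$. By (3), for some $\theta$,
$$r|\mathcal A|+\tfrac12\,c\big((\mathcal I(P)\cup\mathcal I(Q))\setminus\mathcal A\big)<(k+1)r .$$
Then $|\mathcal A|\le k$, so $(P,Q,\mathcal A)$ is allowed in (1). Its value is less than $2(k+1)r\le B$, a contradiction. ∎

**Theorem 2.** For every network of Section II, one can compute in polynomial time a rate $R^*$ such that
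$$R^*\le C\le C_{\rm kn}\le B\le4(k+1)R^* .$$
The rate $R^*$ is achieved by a linear code with zero error and perfect secrecy.

*Proof.* Let $r^*$ be the supremum of the feasible values, or $0$ if there are none, and put $R^*=r^*/2$. In view of Theorem 1 and Lemmas 1 and 2, it suffices to show that $r^*$ is rational, is attained when positive, and can be computed.

For a fixed set of collectors, (2) has an equivalent form of polynomial size. Take two copies $v',v''$ of each node. For each link $(u,v)$, include arcs $v'\to u'$ and $u''\to v''$, and impose the constraints of that link on the sum of their flows. Add uncapacitated arcs $v'\to v''$ for all nodes, and $z''\to z'$ for all collectors. Every chain gives a walk from $s'$ to $d''$ with the same loads. Conversely, every such walk gives a chain with no greater loads.

Now let $\tau$ range over the values $f(v)$ with $0<f(v)\le f(s)$. For each $\tau$, use $\{v:f(v)\ge\tau\}$ as the collectors, and maximize the variable $r\le\tau$ subject to the existence of a flow of value $(k+1)r$. This is an LP. Every positive $r$ it allows is feasible, since enlarging the set of collectors only adds chains. Conversely, a feasible $r$ is allowed by the LP with the least $\tau\ge r$. So $r^*$ is the largest optimum of at most $|\mathcal V|$ LPs. ∎

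## IV. Unachievability of the Capacity for Known Wiretap Set

Theorem 2 shows that $C_{\rm kn}\le4(k+1)C$. We now show that the ratio can be of order $k/\log k$. In our networks the wiretapper can observe all forward links of a cut, so all secrecy comes from keys generated inside the network, as in [3]. The gap is thus between the two capacities themselves; the forward cut-set expression of [2] is zero here.

### A. Ladder Networks

A *ladder network* has $T$ stages and $p$ wires. All its links have unit capacity and are vulnerable. It has three parts.

- The *spine* consists of nodes $s=z_0,z_1,\dots,z_T=d$. The $t$th *bridge* is a bundle of $\beta$ parallel links from $z_{t-1}$ to $z_t$.
- *Wire* $i$ is a directed path $v_{1,i}\to\dots\to v_{T,i}\to d$.
- Stage $t$ has a set of *relays*, and an undirected *key graph* on these relays together with $z_{t-1}$ and $z_t$. Each edge of this graph is realized by its own *key node*, which has no incoming links and has a bundle of parallel links to each end of the edge. Each relay has one or more links, called *drains*, to nodes $v_{t,i}$.

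Write $F_t$ for the signals on bridge $t$, and $X_{t,i}$ for the signal leaving $v_{t,i}$. Put $X_t=(X_{t,i})_i$, with $X_0$ constant.

In the basic case, the key graph consists of $w$ internally disjoint paths from $z_{t-1}$ to $z_t$, called *lanes*, each with $L$ relays. A lane can protect a symbol on the bridge, provided that the corrections from all $L$ relays reach the sink. If the wiretapped bridge is known, the wires can be devoted to its stage. Otherwise they must serve all stages at once.

For a linear code, each wire can correct only some subspace of the message space, and a lane protects only the intersection of the subspaces of its wires. If the stages group the wires in many different ways, these intersections cannot span much in every stage. The next lemma establishes this for arbitrary codes. We state it in a form general enough for Section V.

Fix $L\ge2$. For each stage $t$, fix a set $\mathcal L_t$ of $w$ indices, which we still call lanes. Assign to each lane $\lambda$ a sequence of wires $i_1(\lambda),\dots,i_L(\lambda)$. A code has a *lane representation* if its signals can be generated from finite random variables $Z_t$ and $N_{\lambda,0},\dots,N_{\lambda,L}$ as follows. These variables, the message, and the private randomness of the spine nodes are mutually independent, and for every $t$:

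1. For $\lambda\in\mathcal L_t$ and $1\le m\le L$, there is a variable $D_{\lambda,m}$ that is a function of $(Z_t,N_{\lambda,m-1},N_{\lambda,m})$.
2. $X_{t,i}$ is a function of $X_{t-1,i}$, $Z_t$, and those $D_{\lambda,m}$ with $\lambda\in\mathcal L_t$ and $i_m(\lambda)=i$.
3. The key nodes of stage $t$ send $z_{t-1}$ a function of $(N_{\lambda,0})_{\lambda\in\mathcal L_t}$, and send $z_t$ a function of $(N_{\lambda,L})_{\lambda\in\mathcal L_t}$.
4. $I\big(M;F_t,X_{t-1},Z_t,(D_{\lambda,m})_{\lambda\in\mathcal L_t,\,m\le L}\big)\le\max_{\mathcal A\in\mathcal W}I(M;X_{\mathcal A})$.

**Lemma 3.** Let the stages of a ladder network be divided into $p$ consecutive *rounds*. Suppose that in each round, a uniformly random lane $\lambda$ satisfies
$$\Pr\big[i_m(\lambda)=i\ \big|\ i_1(\lambda),\dots,i_{m-1}(\lambda)\big]\le\gamma/p\quad\text{for all }m,i.\tag{5}$$
If every code has a lane representation, then $C\le2\gamma\,w^{1/L}$.

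The proof is in the Appendix.

### B. A Nearly Linear Gap

**Theorem 3.** For every $k\ge40$ there is an acyclic network, with unit link capacities and all links vulnerable, in which
$$C_{\rm kn}\ge\frac{k}{10\log k}\qquad\text{and}\qquad C\le6 .$$

*Proof.* Let $L\ge2$ be the largest integer with $5L2^L\le k$. Put
$$w=2^L,\qquad p=Lw,\qquad\beta=k-2p .$$
Then $k<10(L+1)w$ and $L+1\le\log k$, so $w>k/(10\log k)$.

Take $p$ rounds. Each round has one stage for every bijection $\sigma$ from $\{1,\dots,w\}\times\{1,\dots,L\}$ to the wires. The key graph of this stage consists of $w$ lanes with $L$ relays each. The $m$th relay of the $j$th lane has one drain, into wire $\sigma(j,m)$. Every bundle leaving a key node has $k+1$ links.

*Known wiretap set.* Fix $\mathcal A$. Every bundle leaving a key node has an untapped link. At most one bridge has fewer than $w$ untapped links, since $k\ge5p\ge4p+2w$ implies $2(\beta-w+1)>k$. Let $t$ be that bridge, or any bridge if there is none.

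Send $w$ message symbols along the spine, using untapped links on all other bridges. Assign one lane of stage $t$ to each symbol $u$. The key nodes of this lane distribute fresh keys $K_0,\dots,K_L$ over untapped links. Bridge $t$ carries $u+K_0$, and node $z_t$ subtracts $K_L$. The $m$th relay sends $K_m-K_{m-1}$ to the sink along its wire, which no other relay of the stage uses.

The sink recovers $u$ by addition. The wiretapper sees at most $u+K_0$ and the $L$ differences, which are jointly uniform whatever $u$ is. Hence $C_{\rm kn}\ge w$.

*Unknown wiretap set.* Consider any code. Number the key nodes of lane $\lambda$ from $0$ to $L$. Let $N_{\lambda,m}$ be the randomness of key node $m$, together with that of relay $m$ if $m\ge1$. Let $D_{\lambda,m}$ be the signal on the drain of relay $m$, and let $Z_t$ be the randomness of the nodes $v_{t,i}$. Properties 1–3 are immediate.

Bridge $t$, the drains of stage $t$ and the links carrying $X_{t-1}$ number at most $\beta+2p=k$. Also, $Z_t$ is independent of $M$ and these signals taken together. This gives Property 4.

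The wires of a random lane form a uniformly random sequence of $L$ distinct wires. Since $L\le p/4$, condition (5) holds with $\gamma=4/3$. Lemma 3 gives $C\le2\cdot\frac43\cdot2<6$. ∎

It follows that no upper bound which remains valid for a known wiretap set can approximate $C$ within $o(k/\log k)$ on all networks. In this sense $B$ is optimal up to a logarithmic factor.

## V. NP-hardness of Approximation

We next show that, unless P $=$ NP, every polynomial-time algorithm must lose a power of $k$. The statement concerns the capacity itself, with no restriction on blocklength or code. We reduce from the following problem.

**Lemma 4** ([18]). Given an undirected graph $\mathcal H$, three terminals $\tau_0,\tau_1,\tau_2$ and an integer $h$, it is NP-complete to decide whether the terminals can be pairwise separated by deleting at most $h$ edges.

In our construction, any two terminals that remain connected give a key path whose corrections all use one wire. Such paths do not conflict between stages. If the wiretapper can separate the terminals, only paths that need two wires remain, and Lemma 3 applies.

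Let $\nu$ be the number of vertices plus the number of edges of $\mathcal H$, and assume $0\le h\le\nu$. Let $p$ be an odd prime, and put
$$\mu=6\nu+16,\qquad\beta=p\mu(h+1),\qquad k=\beta+p(3\nu+7+h\mu).$$
Build a ladder network with wires indexed by $\mathbb Z_p$ and with $p$ rounds. Each round has one stage for each $\sigma\in\mathbb Z_p$. For each $x\in\mathbb Z_p$, write $x_j=x+j\sigma$ for $j=0,1,2$, and include the following in that stage. Subscripts $j\pm1$ are reduced modulo $3$.

- A copy of $\mathcal H$ in the key graph. Its vertices are relays, each with three drains, into wires $x_0,x_1,x_2$. The bundles realizing its edges have $\mu$ links.
- For each $j$, two more relays $a_j,b_j$, each with one drain into wire $x_j$. They lie on key graph paths $z_{t-1},a_j,\tau_j$ and $\tau_{j+1},b_j,z_t$, where $t$ is the stage. The bundles realizing these edges have $k+1$ links.

**Claim 3.** If $h$ edges separate the terminals, then $C\le4\sqrt p$.

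*Proof.* Partition the vertices of $\mathcal H$ into sets $V_j\ni\tau_j$ with at most $h$ crossing edges. For stage $t$, consider the wiretap set consisting of the bridge, the links carrying $X_{t-1}$, all drains, and one of the two bundles of each crossing edge in each copy. It has at most $\beta+p+p(3\nu+6)+ph\mu=k$ links.

Define a lane $\lambda=(x,j)$ for each copy $x$ and each $j$. It passes through $a_j$, $V_j$ and $b_{j-1}$, and its wires are $(x_j,x_{j-1})$. Thus $L=2$ and $w=3p$. For fixed $j$, the map $(x,\sigma)\mapsto(x_j,x_{j-1})$ is a bijection of $\mathbb Z_p^2$. So (5) holds with $\gamma=1$.

Now consider any code. Let $N_{\lambda,0}$ and $N_{\lambda,2}$ be the randomness of the key nodes of the edges $z_{t-1}a_j$ and $b_{j-1}z_t$. Let $D_{\lambda,1}$ and $D_{\lambda,2}$ be the drain signals of $a_j$ and $b_{j-1}$. Let $\omega_\lambda$ collect the randomness of the following nodes:

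- the relays in $V_j\cup\{a_j,b_{j-1}\}$;
- the key nodes of the edges among these relays;
- the key nodes of crossing edges whose untapped bundle leads into $V_j$.

Let $Z_t$ consist of the signals on the tapped key bundles, the drain signals of the vertices of all copies of $\mathcal H$ in the stage, and the randomness of the nodes $v_{t,i}$.

Each tapped key bundle carries a function of a single $\omega_\lambda$. Each drain signal in $Z_t$ is a function of a single $\omega_\lambda$ and the tapped key bundles. So each event $\{Z_t=z\}$ is an intersection of events, each of which concerns one $\omega_\lambda$ or the randomness of the nodes $v_{t,i}$. Hence the $\omega_\lambda$ are conditionally independent given $Z_t$.

Without changing the joint law, we may therefore draw $Z_t$ first, and then generate each $\omega_\lambda$ from $Z_t$ and a fresh independent variable $N_{\lambda,1}$. Properties 1–3 follow. Property 4 follows from the wiretap set above, as in Theorem 3. Lemma 3 gives $C\le2\sqrt{3p}\le4\sqrt p$. ∎

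**Claim 4.** If no $h$ edges separate the terminals, then $C\ge p/(18(h+1))$.

*Proof.* Put $g=\lceil p/(6h+6)\rceil$, and encode $M\in\mathbb F^g$ as $u\in\mathbb F^p$ by Claim 1. In each stage, let $\Gamma_{x,j}$ consist of copy $x$ of $\mathcal H$ and the four edges at its relays $a_j,b_j$. Orient the edges arbitrarily, and give each edge of each $\Gamma_{x,j}$ a fresh uniform key. The *balance* of a vertex in $\Gamma_{x,j}$ is the sum of its outgoing keys minus the sum of its incoming keys. The balances in each $\Gamma_{x,j}$ sum to zero.

Each relay sends its balance in $\Gamma_{x,j}$ into wire $x_j$, and each node of a wire adds its inputs. The spine carries a vector in $\mathbb F^p$, initially $u$. Each spine node adds its balance in every incident $\Gamma_{x,j}$ to coordinate $x_j$. The sink recovers $u$ by adding the wire signals to this vector.

A key is sent over a bundle as independent uniform symbols, one per link, conditioned on summing to the key. The vector is sent over a bridge by Claim 1 with a $p\times\beta$ matrix. All these encodings use fresh randomness. No link carries more than three symbols, so the rate is $g/3$.

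Fix $\mathcal A\in\mathcal W$. Call an edge *exposed* if one of its bundles is entirely tapped, and a bridge exposed if it has fewer than $p$ untapped links. The wiretapper's observation can be simulated from the keys of exposed edges, the vectors on exposed bridges and the balances of all relays. If no bridge is exposed, these are independent of $u$.

Suppose bridge $t$ is exposed. The number of taps elsewhere is less than
$$k-\beta+p=p\mu(h+\tfrac12)\le\beta-p,$$
so no other bridge is exposed. Exposing $h+1$ edges of a copy takes $\mu(h+1)$ taps. Thus at least $p/(2h+2)$ copies in stage $t$ have at most $h$ exposed edges.

In each such copy, some $\tau_j$ and $\tau_{j+1}$ remain connected. So $\Gamma_{x,j}$ contains an unexposed path from $z_{t-1}$ to $z_t$. Each wire equals $x_j$ for three pairs $(x,j)$, so at least $g$ different wires $i$ have such a path.

For one of these wires, add any $\eta\in\mathbb F$ to $u_i$. Shift the keys along the path so that the balance of $z_{t-1}$ falls by $\eta$, that of $z_t$ rises by $\eta$, and all others stay the same. This preserves the distribution of the keys. It changes neither the vector on bridge $t$, nor an exposed key, nor the balance of a relay. The law of the observation given $u$ therefore does not depend on these $g$ coordinates, and Claim 1 gives perfect secrecy. ∎

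**Theorem 4.** Fix $0<\epsilon<1/2$. Given an acyclic network and an integer $k$, it is NP-hard to compute a number between $C/k^{1/2-\epsilon}$ and $C$. This holds even if all links have unit capacity and all are vulnerable.

*Proof.* We have $p\le k\le2\beta\le88p\nu^2$. The ratio between the bounds of Claims 4 and 3 is
$$\frac{\sqrt p}{72(h+1)}\ge\frac{\sqrt k}{1400\,\nu^2}.$$
Let $p$ be the least prime exceeding $(1400\nu^2)^{1/\epsilon}$. Then the ratio exceeds $k^{1/2-\epsilon}$, and the network can be built in time polynomial in $\nu$. Such an approximation would therefore decide the problem of Lemma 4. ∎

## VI. Conclusion

For single-source single-sink acyclic networks with private randomness at every node, and a wiretapper on any $k$ vulnerable links, we determined the secrecy capacity within a factor $4(k+1)$ in polynomial time. The worst-case cost of not knowing the wiretap set is $O(k)$ and $\Omega(k/\log k)$, and approximation within $k^{1/2-\epsilon}$ is NP-hard. It remains open to remove the logarithmic factor, and to locate the best efficient approximation between $k^{1/2}$ and $k$. Theorem 2 does not cover multicast or arbitrary collections of wiretap sets.

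## Appendix: Proof of Lemma 3

Fix a code of blocklength $n$ and a lane representation. Put $Y=X_T$. Let $\delta$ be the sum of $\max_{\mathcal A}I(M;X_{\mathcal A})$ and the conditional entropy of $M$ given the sink's inputs and randomness. By secrecy and Fano's inequality, it suffices to prove
$$H(M)-\delta\le2\gamma w^{1/L}n .$$
We construct a submodular function on the lanes of one round. It is small on the lanes through any one wire, and large on the lanes of any one stage.

**Step 1: the function.** Call $N_{\lambda,1},\dots,N_{\lambda,L-1}$ the *inner* variables of $\lambda$, and $N_{\lambda,0},N_{\lambda,L}$ its *end* variables. Let $K_\ell$ collect the inner variables of round $\ell$. Let $O$ collect all end variables and all $Z_t$. By the chain rule,
$$\sum_{\ell=1}^pI(K_\ell;Y\mid O,K_{<\ell})\le H(Y)\le pn .$$
Fix a round $\ell$ with
$$I(K_\ell;Y\mid O,K_{<\ell})\le n,\tag{6}$$
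and let $\mathcal L$ be its set of lanes.

Let $\Xi$ consist of $K_{<\ell}$, all $Z_t$, and the end variables of the lanes outside $\mathcal L$. For $\lambda\in\mathcal L$, put
$$N_\lambda=(N_{\lambda,0},\dots,N_{\lambda,L}),\qquad V_\lambda=(D_{\lambda,1},\dots,D_{\lambda,L-1},N_{\lambda,L}).$$
A set of lanes used as a subscript denotes the corresponding tuple, and $V=V_{\mathcal L}$. For $S\subseteq\mathcal L$, define
$$\rho(S)=I(N_S;Y\mid N_{\mathcal L\setminus S},V,\Xi)=H(Y\mid N_{\mathcal L\setminus S},V,\Xi)-H(Y\mid N_{\mathcal L},\Xi).$$
This function is nondecreasing, and $\rho(\emptyset)=0$.

Given $\Xi$, the $N_\lambda$ are independent and each $V_\lambda$ is a function of $N_\lambda$. So the $N_\lambda$ remain independent given $(V,\Xi)$, and
$$\rho(S)=\sum_{\lambda\in S}H(N_\lambda\mid V,\Xi)+H(N_{\mathcal L\setminus S}\mid Y,V,\Xi)-H(N_{\mathcal L}\mid Y,V,\Xi).$$
The first term is modular in $S$, the second is submodular, and the third is constant. Hence $\rho$ is submodular.

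**Step 2: the lanes through one wire.** Let $S_i$ be the set of lanes in $\mathcal L$ that use wire $i$. We show that
$$\rho(S_i)\le2n.\tag{7}$$
For each $\lambda\in S_i$, let $m=m(\lambda)$ be the first position with $i_m(\lambda)=i$. Form the following tuples over $\lambda\in S_i$:
$$N^-=(N_{\lambda,0},\dots,N_{\lambda,m-1})_\lambda,\quad N^+=(N_{\lambda,m},\dots,N_{\lambda,L-1})_\lambda,\quad D^-=(D_{\lambda,1},\dots,D_{\lambda,m-1})_\lambda .$$
Put $\Theta=(\Xi,N_{\mathcal L\setminus S_i},(N_{\lambda,L})_{\lambda\in S_i})$, and let $Y'$ be $Y$ with its $i$th coordinate removed.

The variables $D_{\lambda,m(\lambda)}$ affect only wire $i$. By Properties 1 and 2, $Y'$ is therefore a function of $(\Theta,D^-)$ and $(N^+,K_{>\ell})$. The first pair is a function of $(\Theta,N^-)$, and the second is independent of $(\Theta,N^-)$. Since $D^-$ is part of $V$, we obtain
$$H(Y'\mid\Theta,V)\le H(Y'\mid\Theta,D^-)=H(Y'\mid\Theta,N^-).$$
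The removed coordinate has entropy at most $n$, and $V$ is a function of $(\Theta,N^-,N^+)$. Thus
$$\begin{aligned}\rho(S_i)&=I(N^-,N^+;Y\mid\Theta,V)\\&\le n+H(Y'\mid\Theta,V)-H(Y'\mid\Theta,N^-,N^+)\\&\le n+I(N^+;Y'\mid\Theta,N^-).\end{aligned}$$
Now $N^+$ is part of $K_\ell$, and $(\Theta,N^-)$ consists exactly of $O$, $K_{<\ell}$ and the rest of $K_\ell$. By the chain rule and (6), the last mutual information is at most $n$. This proves (7).

**Step 3: the lanes of one stage.** For every stage $t$ of round $\ell$, we show that
$$\rho(\mathcal L_t)\ge H(M)-\delta.\tag{8}$$
Let $\Omega_<$ collect all variables $Z$ and $N$ of the stages before $t$. Let $\Omega_>$ collect those of the stages after $t$, except for $K_{>\ell}$. Conditioning on $(N_{\mathcal L\setminus\mathcal L_t},V,\Xi)$ is the same as conditioning on $(\Omega_<,Z_t,V_{\mathcal L_t},\Omega_>)$.

The tuple $\Omega_<$ is independent of the variables $Z$ and $N$ of stage $t$ and later stages. It determines $X_{t-1}$, and it affects $Y$ only through $X_{t-1}$. Hence
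$$\rho(\mathcal L_t)=I(N_{\mathcal L_t};Y\mid W),\qquad\text{where }W=(X_{t-1},Z_t,V_{\mathcal L_t},\Omega_>).$$

Let $J$ be the private randomness of $z_t,\dots,z_T$, and put $U=(F_t,W,J)$. By Properties 1–3, the tuple $\big((N_{\lambda,L})_{\lambda\in\mathcal L_t},\Omega_>,J\big)$ is independent of
$$\big(M,F_t,X_{t-1},Z_t,(D_{\lambda,m})_{\lambda\in\mathcal L_t,\,m<L}\big).$$
Property 4 then gives $I(M;U)\le\max_{\mathcal A}I(M;X_{\mathcal A})$. By Property 3, $U$ determines the signals on all later bridges, so $(U,Y)$ determines everything available to the sink. Therefore
$$H(M)-\delta\le I(M;Y\mid U)\le H(Y\mid W)-H(Y\mid U,M,N_{\mathcal L_t}).$$
Finally, $Y$ is a function of $(W,N_{\mathcal L_t},K_{>\ell})$, and $K_{>\ell}$ is independent of $(U,M,N_{\mathcal L_t})$. So the last entropy equals $H(Y\mid W,N_{\mathcal L_t})$. This proves (8).

**Step 4: comparing the two bounds.** Write $\rho(S|S')=\rho(S\cup S')-\rho(S')$, and put $\alpha=\gamma w^{1/L}$. In the manner of principal partitions of submodular functions [19], choose $S^*\subseteq\mathcal L$ to minimize
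$$\Phi(S)=\rho(S)+\frac\alpha p\sum_i\rho(S_i|S).$$
By (7), $\Phi(S^*)\le\Phi(\emptyset)\le2\alpha n$. For any $S\subseteq\mathcal L$, submodularity and the inequality $\Phi(S^*\cup S)\ge\Phi(S^*)$ give
$$\frac1p\sum_i\rho(S\cap S_i|S^*)\le\frac1p\sum_i\big[\rho(S_i|S^*)-\rho(S_i|S^*\cup S)\big]\le\frac{\rho(S|S^*)}\alpha.\tag{9}$$

Choose $\lambda$ uniformly from $\mathcal L$, and let $E_m=S_{i_1(\lambda)}\cap\dots\cap S_{i_m(\lambda)}$. By (5),
$$\mathbb E\,\rho(E_1|S^*)\le\frac\gamma p\sum_i\rho(S_i|S^*)=\frac\gamma\alpha\big(\Phi(S^*)-\rho(S^*)\big).$$
For $m\ge2$, condition on the first $m-1$ wires of $\lambda$, and apply (5) and (9) with $S=E_{m-1}$. This gives
$$\mathbb E\,\rho(E_m|S^*)\le\frac\gamma\alpha\,\mathbb E\,\rho(E_{m-1}|S^*).$$
Since $\lambda\in E_L$ and $(\gamma/\alpha)^L=1/w$, it follows that
$$\mathbb E\,\rho(\{\lambda\}|S^*)\le\frac{\Phi(S^*)-\rho(S^*)}w .$$
Every stage has $w$ lanes. So some stage $t$ of the round satisfies
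$$\rho(\mathcal L_t)\le\rho(S^*)+\sum_{\lambda\in\mathcal L_t}\rho(\{\lambda\}|S^*)\le\Phi(S^*)\le2\alpha n .$$
Together with (8), this proves the lemma. ∎
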